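\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tree}{\mathfrak t}
\newcommand{\CRT}{\mathcal T}

\title[Grids or branched polymers]{Grids or branched polymers: a dichotomy for\\ non-trivial large-$N$ limits of random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

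\begin{abstract}
Consider a $\mathrm U(N)^D$- or $\mathrm O(N)^D$-invariant model of one random tensor, with finitely many connected interactions of degree at least four, melonic or not. Take any scalings for which $N^{-D}\log Z$ has a finite, non-zero limit as a formal series. We prove that, unless its leading Feynman graphs contain arbitrarily large grids as minors, the model is a branched polymer in the following sense. Its large-$N$ two-point function is algebraic. For all positive weights, the susceptibility exponent is $1/2$, a large random leading graph converges after rescaling to the Brownian continuum random tree, and the random walk on the graph converges to Brownian motion on that tree.

If the interactions and their scalings are invariant under complex conjugation, as is automatic for $\mathrm O(N)^D$, large grids can occur only for even $D$. Hence all such models of odd rank have the same continuum limit, whatever the rank and whatever the topology of the interactions.
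\end{abstract}
\maketitle

\section{Introduction}

The phenomenon studied here is already visible for a single quartic interaction.

\begin{example}\label{ex:quartic}
Write $D=a+b$ with $1\le a\le b$, and view a standard complex Gaussian tensor with $D$ indices as an $N^a\times N^b$ matrix $M$. The connected Wick contractions of $n$ copies of $N^{-b}\Tr[(MM^*)^2]$ are described by maps with $n$ edges. A map of genus $\mathfrak g$ with $V$ vertices and $F$ faces carries the power of $N$
\[
bV+aF-bn=D-2b\,\mathfrak g-(b-a)(F-1).
\]
If $a<b$, the power $D$ is reached by the plane trees. If $a=b$, it is reached by all planar maps. The numbers of rooted objects grow like $4^nn^{-3/2}$ and $12^nn^{-5/2}$, respectively. Only the second family contains large grids, and it occurs only for even $D$.\hfill$\diamond$
\end{example}

Tensor models were introduced to generate random geometries, and a central problem is to determine which continuum limits they have \cite{Bon16}. Melonic interactions lead to branched polymers \cite{BGR12,GR14}. P\'erez S\'anchez \cite{PS26a} showed that their large-$N$ limit depends neither on the rank $D$ nor on the shapes of the interactions, but only on their degrees and couplings. This exact statement does not seem to have a non-melonic counterpart \cite[Sec.~7]{PS26b}. We ask whether its two aspects survive for the \emph{continuum limit}.

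Evidence comes from families whose leading graphs have been found explicitly. They are tree-like for quartic models of odd rank \cite[Prop.~6.1]{Del17}, for the sextic unitary models of rank three \cite{LT17}, and for the orthogonal models solved in \cite{CT16,FRV19}; see also \cite{Bon19}. The closest earlier result is Bonzom's theorem \cite{Bon18} that, for $D=3$, the maximal gluings of building blocks homeomorphic to balls are in bijection with trees. In even rank, planar maps do occur \cite{BDR15,LT17}.

We treat arbitrary interactions without identifying their leading graphs. Our standing assumption is that the model has a non-trivial large-$N$ limit (Def.~\ref{def:limit}). Theorem~\ref{thm:main} says that, in any rank, a model whose leading graphs exclude some grid as a minor has an algebraic two-point function and, for positive weights, converges to the continuum random tree. Theorem~\ref{thm:odd} says that this covers every conjugation-invariant model of odd rank. The facts that we import from graph theory and probability are stated where they are needed.

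\tableofcontents

\subsection{The interactions}
Fix $D\ge3$. A \emph{bubble} is a finite connected graph, without loops but possibly with multiple edges, in which every vertex meets exactly one edge of each colour $1,\dots,D$. It has an even number of vertices. Placing a tensor at each vertex and contracting the $c$-th indices along the edges of colour $c$ gives an invariant $B(T)$.

We treat two ensembles together. In the \emph{unitary} one, $T$ is complex, vertices are shaded white ($T$) or black ($\overline T$), and every edge joins opposite shades. In the \emph{orthogonal} one, $T$ is real and there are no shades. Isomorphisms preserve colours and shades. The conjugate $\overline B$ is obtained by exchanging the shades, so $\overline B=B$ in the orthogonal ensemble.

A \emph{model} is a finite set $\mathcal B$ of bubbles, each with at least four vertices, together with real numbers $s_B$. Let $\Delta$ be the largest number of vertices of a bubble in $\mathcal B$. The partition function is the formal series in $g=(g_B)$
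\[
Z=\int\exp\Big\{\sum_{B\in\mathcal B}\frac{g_B\,N^{-s_B}}{\#\Aut B}\,B(T)\Big\}\,\mathrm d\mu_0(T),
\]
where under $\mu_0$ the $N^D$ entries are independent standard Gaussians. The model is \emph{real} if $B\in\mathcal B$ implies $\overline B\in\mathcal B$ and $s_{\overline B}=s_B$. Every orthogonal model is real.

\subsection{Large-$N$ limits}
A \emph{Feynman graph} $G$ is a connected graph obtained from copies of bubbles of $\mathcal B$ by pairing all vertices with edges of colour $0$, the \emph{propagators}. In the unitary ensemble these join opposite shades. A \emph{face} is a cycle of colours $0$ and $c$, for some $c\neq 0$. Write $|G|$ for the number of propagators and $g^G$ for the product of the couplings of the bubbles of $G$. By Wick's theorem,
\begin{equation}\label{eq:wick}
\log Z=\sum_G\frac{g^G}{\#\Aut G}\,N^{\delta(G)},\qquad
\delta(G)=\#\{\text{faces of }G\}-\sum_{B\text{ in }G}s_B .
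\end{equation}

\begin{definition}\label{def:limit}
A model has a \emph{non-trivial large-$N$ limit} if $\delta(G)\le D$ for all $G$, with equality for some $G$. Equivalently, $N^{-D}\log Z$ converges coefficientwise to a non-zero series. The graphs with $\delta(G)=D$ are called \emph{leading}.
\end{definition}

\emph{All models below are assumed to have a non-trivial large-$N$ limit.}

A \emph{root} is a marked vertex, required to be white in the unitary ensemble. A connected coloured graph with a marked vertex has no non-trivial automorphism. Put
\[
m(z)=\sum_{n\ge0}m_nz^n=1+\sum_{G\text{ rooted, leading}}g^Gz^{|G|}.
\]
Differentiating \eqref{eq:wick} with respect to the variance shows that the series $m(1)$ is the large-$N$ two-point function $\lim N^{-D}\langle T\cdot\overline T\rangle$. When all $g_B>0$ and $m_n\ne0$, let $\mathbf G_n$ be the random rooted leading graph with $n$ propagators that equals $G$ with probability $g^G/m_n$.

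The \emph{skeleton} of $G$ is the multigraph whose nodes are the bubbles and whose edges are the propagators. We use treewidth only through three facts \cite{RS86a,RS86b,Die17}.
\begin{itemize}
\item[(T1)] If a graph has treewidth at most $w$, so do its subgraphs. For any non-negative weights on its nodes, one can delete at most $w+1$ nodes so that each remaining component carries at most half of the total weight.
\item[(T2)] A graph with no $K_4$ minor has treewidth at most $2$.
\item[(T3)] A family of graphs has unbounded treewidth if and only if every square grid is a minor of one of its members.
\end{itemize}
A model has \emph{bounded treewidth} if the skeleta of its leading graphs do.

\section{Irreducible graphs}\label{sec:irr}

This section gives the usual expansion in two-particle irreducible graphs, in the bijective form that we need. For a set $A$ of bubbles of $G$, let $\partial A$ be the number of propagators leaving $A$. It is even, since bubbles have an even number of vertices. Call $G$ \emph{irreducible} if $\partial A\ge4$ for every non-empty proper $A$. Graphs with one bubble are irreducible.

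For each rooted irreducible graph $H$, fix an order $e_1,\dots,e_{|H|}$ and an orientation of its propagators, such that the tail of $e_1$ is the root. In the unitary ensemble, take all tails white. Let $G'$ have root $v$, joined by its propagator to $v'$. To \emph{insert} $G'$ on a propagator with tail $a$ and head $b$ is to replace $ab$ and $vv'$ by $av'$ and $vb$. This merges two faces of each colour, so it adds $\delta(G')-D$ to the exponent.

\begin{lemma}[Irreducible core]\label{lem:core}
Every rooted Feynman graph arises in exactly one way from a rooted irreducible graph $H$, with the same root, by inserting on each propagator either nothing or a rooted Feynman graph. It is leading if and only if $H$ and all inserted graphs are leading.
\end{lemma}

\begin{proof}
Call $A$ a $2$-set if $\partial A=2$ and $A$ does not contain the root bubble. A $2$-set is connected, since at least two propagators leave each of its components. If two $2$-sets intersect, then
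\[
\partial(A\cup A')\le\partial A+\partial A'-\partial(A\cap A')\le2 .
\]
If they are disjoint and adjacent, again $\partial(A\cup A')\le2$. In both cases the union is a $2$-set. So the maximal $2$-sets are pairwise disjoint and non-adjacent.

Cut each of them out, join its two loose ends, and join the two loose ends left behind. In the unitary ensemble these ends have opposite shades, because a bubble has as many white as black vertices. This writes $G$ as a graph $H$ with insertions. If $H$ had a cut of size two, the side without the root, together with the insertions on propagators touching it, would be a $2$-set of $G$. No bubble of $H$ lies in a $2$-set, so $H$ is irreducible.

Conversely, let $G$ be built from an irreducible $H$. The propagators of $H$ give edge-disjoint paths in the skeleton of $G$. Hence any set containing some but not all bubbles of $H$ has $\partial A\ge4$. Every $2$-set therefore lies in one insertion, and the insertions are the maximal $2$-sets. This proves uniqueness. Finally, $\delta-D$ is non-positive and additive under insertion.
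\end{proof}

Consequently
\begin{equation}\label{eq:dyson}
m(z)=\varphi\big(z\,m(z)\big),\qquad
\varphi(u)=\sum_k\varphi_ku^k:=1+\sum_{\substack{H\text{ rooted, leading,}\\ \text{irreducible}}}g^Hu^{|H|}.
\end{equation}
Here $\varphi_1=0$ and $\varphi\neq1$.

Equation \eqref{eq:dyson} alone does not make the model tree-like, since it also holds for the planar maps of Example~\ref{ex:quartic}. There may be infinitely many irreducible leading graphs, and a single one may fill a positive fraction of $\mathbf G_n$. As in Durhuus's analysis of random surfaces \cite{Dur94}, everything depends on whether $m$ becomes singular before $\varphi$ does.

\section{Algebraicity at bounded treewidth}\label{sec:alg}

In this section and the next, all leading skeleta have treewidth at most $w$. We show that $\varphi$ is given by a finite system of quadratic equations with non-negative coefficients. Sorting subgraphs into finitely many types is the idea behind Courcelle's recognisability \cite{Cou90}. Our splitting rule is a canonical version of the separator recursion of Robertson and Seymour \cite{RS95}.

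\subsection{Pieces and their types}
A \emph{piece} $X$ is a non-empty finite family of bubbles of $\mathcal B$ in which some vertices are paired by propagators. The unpaired vertices are its \emph{legs}, and are numbered $1,\dots,k$. A piece need not be connected. Pieces are taken up to isomorphisms that respect the numbering.

For a set $A$ of bubbles of $X$ and a set $L$ of legs, put
\begin{align*}
e_X(A,L)={}&\#\{\text{propagators between $A$ and its complement}\}\\
&+\#\{\text{legs in $L$ not on $A$}\}+\#\{\text{legs on $A$ not in $L$}\}.
\end{align*}
This is a submodular function of $A$. It equals $\#L$ if $A$ is empty and $k-\#L$ if $A$ is everything. Let $c_X(L)$ be its minimum over the non-empty proper sets $A$. If $X$ has one bubble, set $c_X=\infty$. Otherwise $c_X(L)\le\Delta+k$, as one sees by taking a single bubble for $A$. A piece without legs is an irreducible Feynman graph exactly when $c_X(\emptyset)\ge4$.

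\begin{definition}[Type]
The \emph{type} of a piece $X$ consists of:
\begin{itemize}
\item[(i)] the number of legs and their shades;
\item[(ii)] for each colour $c$, the pairing of the legs by the paths of colours $0$ and $c$;
\item[(iii)] the function $c_X$;
\item[(iv)] the number $\delta(X)$, defined as in \eqref{eq:wick} by counting closed faces.
\end{itemize}
\end{definition}

\begin{lemma}[Substitution]\label{lem:subst}
Assemble $X$ from pieces $X_1,\dots,X_r$ by joining prescribed pairs of legs and numbering the others in a prescribed way. Then the data \textup{(i)--(iii)} of $X$, and the difference $\delta(X)-\sum_i\delta(X_i)$, depend only on the prescription and on the data \textup{(i)--(iii)} of the $X_i$.
\end{lemma}

\begin{proof}
Concatenating the paths in (ii) gives the paths of $X$ and its new faces, so only (iii) needs an argument. Given $L$, choose for each new propagator whether to add both of its legs to $L$ or neither. This defines sets $L_i$ of legs of $X_i$, and
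\[
e_X(A,L)=\min_{\text{choices}}\ \sum_i e_{X_i}(A\cap X_i,L_i).
\]
Indeed, the best choice for a new propagator costs $1$ if it leaves $A$, and $0$ otherwise. Now prescribe for each $i$ whether $A\cap X_i$ is empty, everything, or neither. The minimum of the $i$-th term is then $\#L_i$, the number of the other legs of $X_i$, or $c_{X_i}(L_i)$. The set $A$ is non-empty and proper unless all $A\cap X_i$ are empty or all are everything. So $c_X$ is determined.
\end{proof}

A \emph{starting piece} is a rooted irreducible leading graph with its root propagator removed, the root being leg $1$. It is connected. By Lemma~\ref{lem:subst}, any piece with the type of a starting piece is itself a starting piece.

For a non-empty set $A$ of bubbles of $X$, let $X[A]$ be the piece formed by $A$ and the propagators inside $A$, with any numbering of its legs. A piece is \emph{active} if it has the form $X[A]$ with $X$ a starting piece. Every component of an active piece has a leg, so active pieces have no non-trivial automorphisms. Their skeleta have treewidth at most $w$.

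\begin{lemma}[Finitely many types]\label{lem:finite}
A piece with the same type as an active piece is active. For each $k$, the active pieces with $k$ legs have finitely many types.
\end{lemma}

\begin{proof}
Replacing $X[A]$ inside a starting piece $X$ by a piece of the same type gives a starting piece. This proves the first claim.

The data (i)--(iii) take finitely many values. Suppose that two active pieces share these data but have different values of $\delta$. Take a starting piece containing the one with the smaller value, substitute the other for it, and join the two legs. By Lemma~\ref{lem:subst} the result is a connected graph with $\delta>D$, which is impossible.
\end{proof}

\subsection{The canonical splitting}
Fix, for each $k$, an order on the subsets of $\{1,\dots,k\}$. Let $X$ be an active piece with $k$ legs and at least two bubbles. We choose a non-empty proper set $A$ of its bubbles as follows.
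\begin{itemize}
\item \emph{Case 1: some $L$ satisfies $c_X(L)<\min(\#L,\,k-\#L)$.} Take the first such $L$. The minimisers of $e_X(\,\cdot\,,L)$ among all sets of bubbles are non-empty and proper. By submodularity they are closed under intersection. Let $A$ be the smallest one.
\item \emph{Case 2: there is no such $L$.} Let $A$ consist of the bubble that carries leg $1$.
\end{itemize}
The \emph{canonical splitting} of $X$ is the pair $X_1=X[A]$, $X_2=X[A^c]$.

\begin{lemma}[Bounded number of legs]\label{lem:legs}
Put $k_0=(w+1)\Delta$. If $X$ has at most $4k_0+\Delta$ legs, then so do $X_1$ and $X_2$.
\end{lemma}

\begin{proof}
In Case 1, the piece $X_1$ has at most $c_X(L)+\#L<k$ legs, and $X_2$ has at most $c_X(L)+k-\#L<k$ legs. In Case 2 both have at most $k+\Delta$ legs. It thus suffices to show that $k>4k_0$ forces Case 1.

Weight each bubble by its number of legs, and let $S$ be the set given by (T1). Each component of the complement of $S$ carries at most $k/2$ legs. So does $S$, which has at most $k_0$ vertices. Adding these sets one at a time, we find a union $A'$ of them that carries between $k/4$ and $3k/4$ legs. Let $L$ be the set of these legs. Every propagator leaving $A'$ has an end in $S$, so
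\[
c_X(L)\le e_X(A',L)\le k_0<k/4\le\min(\#L,\,k-\#L).\qedhere
\]
\end{proof}

If the splitting cuts $j$ propagators, order them in any of the $j!$ ways. Number the legs of $X_i$ by listing its old legs in increasing order and then the cut propagators. The \emph{pattern} of the splitting records $j$ and which legs of $X$ lie in $X_1$.

Let $\mathcal A$ be the set of types of active pieces that is generated from the types of starting pieces by these splittings. It is finite by Lemmas~\ref{lem:finite} and~\ref{lem:legs}. For $\alpha\in\mathcal A$ put
\[
Y_\alpha=\sum_{X\text{ of type }\alpha}g^X\,u^{\#\{\text{vertices of }X\}/2}.
\]
Then $\varphi-1$ is the sum of the $Y_\alpha$ over the types of starting pieces.

\begin{proposition}[Quadratic system]\label{prop:system}
The vector $Y=(Y_\alpha)_{\alpha\in\mathcal A}$ satisfies
\begin{equation}\label{eq:system}
Y=P(g,u)+Q(Y).
\end{equation}
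Here $P$ and $Q$ are polynomial maps with non-negative rational coefficients, $P$ is homogeneous linear in $g$ and vanishes at $u=0$, and $Q$ is homogeneous quadratic. The series $\varphi$ is algebraic over $\mathbb Q(g,u)$, and $m(1)$ is algebraic over $\mathbb Q(g)$.
\end{proposition}

\begin{proof}
The finitely many pieces with one bubble give $P$.

Suppose that some piece of type $\alpha$ splits canonically, with a certain pattern, into pieces of types $\beta_1,\beta_2$. Assemble \emph{any} pieces $X_1,X_2$ of these types according to this pattern. The result $X$ has type $\alpha$, and we claim that $(X_1,X_2)$ is its canonical splitting. The type $\alpha$ determines the case and, in Case 1, the set $L$. In Case 2 we need $X_1$ to be one bubble carrying leg $1$, and this is read off from $\beta_1$ and the pattern. In Case 1 let $L_i$ be the part of $L$ in $X_i$. The set $A$ of bubbles of $X_1$ is the smallest minimiser exactly when
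\[
e_X(A,L)=c_X(L)\qquad\text{and}\qquad c_{X_1}(L_1)+\#L_2>c_X(L),
\]
because $c_{X_1}(L_1)+\#L_2$ is the minimum of $e_X(A',L)$ over $\emptyset\ne A'\subsetneq A$. Both conditions depend only on the types and the pattern. This proves the claim.

As $X$ has no non-trivial automorphism, the $j!$ orders of the cut propagators give $j!$ distinct pairs $(X_1,X_2)$. Each triple (pattern, $\beta_1$, $\beta_2$) that occurs therefore contributes exactly $Y_{\beta_1}Y_{\beta_2}/j!$ to $Y_\alpha$. This is \eqref{eq:system}.

The Jacobian matrix $1-Q'(Y)$ is the identity at $g=0$, so its determinant is a non-zero series. Hence every derivation of the field $\mathbb Q(g,u,Y)$ that vanishes on $\mathbb Q(g,u)$ is zero. A finitely generated extension in characteristic zero with this property is algebraic. For $m(1)$, treat $u$ as a further unknown and add the equation $u=\varphi$, which is linear in $u$ and $Y$. The Jacobian determinant is again $1$ at $g=0$, and the same argument applies.
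\end{proof}

\subsection{The critical point}
The next argument belongs to the theory of positive algebraic systems, see \cite{BD15}. It does not require the system to be strongly connected.

\begin{proposition}[Irreducible graphs are subcritical]\label{prop:subcritical}
Let all $g_B>0$, and let $R$ be the radius of convergence of $\varphi$. There is $u_*\in(0,R)$ with $u_*\varphi'(u_*)=\varphi(u_*)$.
\end{proposition}

\begin{proof}
The implicit function theorem, applied to \eqref{eq:system} at $u=0$, gives $R>0$. We claim that $u\varphi'(u)\to\infty$ as $u\uparrow R$. This is clear if $R=\infty$. Suppose instead that $R$ and $\varphi'(R)$ are both finite.

If $Y_\beta$ occurs in the equation for $Y_\alpha$, then $Y_\alpha$ dominates, coefficientwise, the product of $Y_\beta$ with a positive monomial. By the definition of $\mathcal A$, the series $\varphi$ dominates every $Y_\beta$ in this sense. So $Y(R)$ is finite, and the vector $v=RY'(R)$ has finite, strictly positive entries.

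Put $J(u)=Q'(Y(u))$. Differentiating \eqref{eq:system} and using $J(0)=0$ gives the identity of formal series $uY'=\sum_{j\ge0}J^j\,u\,\partial_uP$. All coefficients are non-negative, so the identity holds at $u=R$. Thus $J(R)^jv$ is the tail of a convergent series and tends to zero. Since $v>0$, we get $J(R)^j\to0$, so $1-J(R)$ is invertible. By the implicit function theorem, $Y$ and hence $\varphi$ continue analytically through $R$. But a series with non-negative coefficients is singular at its radius of convergence, by Pringsheim's theorem. This proves the claim.

Finally,
\[
u\varphi'(u)-\varphi(u)=-1+\sum_{k\ge2}(k-1)\varphi_ku^k\ \ge\ -1+\tfrac12u\varphi'(u).
\]
The left side equals $-1$ at $u=0$ and tends to infinity as $u\uparrow R$.
\end{proof}

\section{The metric of a large leading graph}\label{sec:metric}

Let all $g_B>0$. We compare $\mathbf G_n$ with a random tree by a law of large numbers along its branches. This strategy was used for other families in \cite{AM08,CHK15,PSW16}. Here an insertion lengthens a propagator by an amount that depends on a whole subtree, and we handle this by superadditivity.

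\subsection{The tree of irreducible graphs}
Iterating Lemma~\ref{lem:core} encodes a rooted leading graph $G$ by a plane tree with $|G|+1$ nodes. An internal node $x$ carries a rooted irreducible leading graph $H_x$. It has $k_x=|H_x|$ children, one for each propagator. Leaves stand for empty insertions. The vertex set of $G$ is the disjoint union of those of the $H_x$.

Let $\tree$ be the Galton--Watson tree in which a node is a leaf with probability $1/\varphi(u_*)$, and carries $H$ with probability $\pi_H=g^Hu_*^{|H|}/\varphi(u_*)$. By Proposition~\ref{prop:subcritical}, its offspring number $\xi$ has mean one and an exponential moment. Let $\sigma^2>0$ be its variance and $d$ the greatest common divisor of its values.

The tree of a graph $G$ with $n$ propagators has probability $g^Gu_*^n/\varphi(u_*)^{n+1}$. So the tree $\tree_n$ of $\mathbf G_n$ is $\tree$ conditioned to have $n+1$ nodes. Lagrange inversion and the local limit theorem give, along multiples $n$ of $d$,
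\begin{equation}\label{eq:llt}
\frac{m_nu_*^n}{\varphi(u_*)^{n+1}}=\Prob(\#\tree=n+1)=\frac{\Prob(\xi_1+\dots+\xi_{n+1}=n)}{n+1}\sim\frac{d}{\sigma\sqrt{2\pi}}\,n^{-3/2},
\end{equation}
where the $\xi_i$ are independent copies of $\xi$. For other $n$, $m_n=0$.

A \emph{step} from a node to one of its children consists of the graph at the node, the index of the child, and the subtrees at the other children. Let $\omega_1,\omega_2,\dots$ be independent random steps, in which the pair $(H,i)$ has probability $\pi_H$ and the side subtrees are independent copies of $\tree$. These probabilities sum to $\E\xi=1$. The branching property gives, for $f\ge0$,
\begin{equation}\label{eq:spine}
\E\sum_{y\in\tree\text{ of height }h}f(\text{steps leading to }y,\ \text{subtree at }y)=\E f(\omega_1,\dots,\omega_h,\tree'),
\end{equation}
with $\tree'$ a further independent copy of $\tree$. By \eqref{eq:llt}, conditioning on $\#\tree=n+1$ multiplies probabilities by at most $O(n^{3/2})$.

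\subsection{Local estimates}
For an internal node $x$, let $G_x$ be the rooted graph encoded by the subtree at $x$. Let $V_x$ be its vertex set, $v_x$ its root, and $v_x'$ the other end of its root propagator. Let $G_x^\circ$ be $G_x$ without that propagator; it is connected. The insertion rule gives two properties by induction.
\begin{itemize}
\item If $y$ is an internal child of $x$, then $v_y$ is adjacent in $G_x^\circ$ to the head of the corresponding propagator of $H_x$.
\item If $y$ is an internal strict descendant of $x$, then $V_y$ induces $G_y^\circ$ in $G_x$, and only $v_y$ and $v_y'$ have neighbours outside $V_y$. In particular $v_x'\in V_y$ implies $v_x'\in\{v_y,v_y'\}$.
\end{itemize}
Let $\lambda_x$ be the distance from $v_x$ to $v_x'$ in $G_x^\circ$, and $\lambda_x=0$ for leaves. Put
\[
\Lambda_x=3k_x+\sum_{y\text{ child of }x}\lambda_y .
\]
For a step from $x$ to a child $y$, put $W=\Lambda_x-\lambda_y$. This depends only on the step.

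\begin{lemma}[Short connections]\label{lem:local}
In $G_x^\circ$, any two vertices of $H_x$ are at distance at most $\Lambda_x$, and $\dist(v_x,v_y)\le W$ for an internal child $y$. Also $\lambda_x\le\Lambda_x$. The variable $W(\omega_1)$ has finite mean, and there is a constant $C$ such that
\[
\Lambda^*:=\max_{x\in\tree_n}\Lambda_x\le C\log n
\]
with probability tending to one.
\end{lemma}

\begin{proof}
By irreducibility, $H_x$ stays connected when $e_1$ and any one other propagator are deleted. A simple path in $H_x$ has fewer than $2k_x$ edges. Crossing the insertion at a child $y'$ lengthens it by $1+\lambda_{y'}$. This gives the first bound. For the second, go from $v_x$ to the head of the propagator belonging to $y$, avoiding that propagator and $e_1$, and take one more edge.

The skeleton of $H_x$ has no bridge, so $e_1$ lies on a cycle of it, possibly a loop. Fix such a cycle $I$ for each $H$. Bubbles have at least four vertices, so $I$ has at most $k_x/2$ propagators. To go from $v_x$ to $v_x'$, follow $I\setminus\{e_1\}$ to the head of $e_1$, and then cross the insertion on $e_1$ if there is one. Hence
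\begin{equation}\label{eq:lambda}
\lambda_x\le3k_x+\sum_{y\in I}\lambda_y\le\Lambda_x,
\end{equation}
where propagators are identified with children.

Since $\E\xi/2<1$ and $\xi$ has an exponential moment, we can choose $\eta>1$ close to $1$ and then $\theta>0$ small so that $\E[\mathrm e^{3\theta\xi}\eta^{\xi/2}]\le\eta$. Iterate the first inequality of \eqref{eq:lambda} in the almost surely finite tree $\tree$. Induction on the number of iterations and monotone convergence give $\E\,\mathrm e^{\theta\lambda}\le\eta$ at the root. It follows that $\Lambda$ at the root, and $W(\omega_1)$, have exponential moments too. By \eqref{eq:spine}, the probability that $\Lambda^*>C\log n$ is $O(n^{5/2})\,\Prob(\Lambda>C\log n)$. This tends to zero for large $C$.
\end{proof}

\subsection{Distances and resistances}
From now on, $r$ denotes either the graph distance or the effective resistance with unit conductances. Both are metrics bounded by the graph distance. Both are additive across a cut vertex, and neither is affected by a subgraph attached at a single vertex.

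\begin{lemma}[Identifying two vertices]\label{lem:short}
Identifying two vertices $a,b$ of a finite connected graph lowers each value $r(p,q)$ by an amount between $0$ and $\dist(a,b)$.
\end{lemma}

\begin{proof}
For the distance, a shortest path passes through the merged vertex at most once. The resistance $r(p,q)$ is the squared norm of the functional $\psi_{pq}(f)=f(p)-f(q)$ with respect to the Dirichlet energy. Identification restricts this functional to the kernel of $\psi_{ab}$, which lowers the squared norm by $\langle\psi_{pq},\psi_{ab}\rangle^2/r(a,b)$. The inner product is the potential difference between $p$ and $q$ when a unit current flows from $a$ to $b$. By the maximum principle its modulus is at most $r(a,b)$.
\end{proof}

Let $x\preceq y$ be internal nodes, meaning that $x$ is an ancestor of $y$ or equals $y$. In $G_x^\circ$, merge $v_x$ and $v_x'$ into one point, and merge all of $V_y$ into one point. Let $\ell(x,y)$ be the value of $r$ between these two points, which may coincide. It depends only on the steps from $x$ to $y$. By Lemma~\ref{lem:local}, it is at most the sum of $W$ over these steps.

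For internal nodes $x\preceq y\preceq z$ we have
\begin{equation}\label{eq:additive}
0\le\ell(x,z)-\ell(x,y)-\ell(y,z)\le\lambda_y .
\end{equation}
Indeed, identify $v_y$ with $v_y'$ in the graph that defines $\ell(x,z)$. The merged vertex separates the image of $V_y$ from the rest, so the value of $r$ becomes $\ell(x,y)+\ell(y,z)$. Now apply Lemma~\ref{lem:short}.

\begin{proposition}[Comparison with the tree]\label{prop:compare}
For each of the two metrics $r$ there is $\kappa\in(0,\infty)$ such that
\[
\frac1{\sqrt n}\ \max_{y,z}\ \max_{p\in H_y,\ q\in H_z}\big|r_{\mathbf G_n}(p,q)-\kappa\dist_{\tree_n}(y,z)\big|\longrightarrow0
\]
in probability, where $y,z$ range over the internal nodes of $\tree_n$.
\end{proposition}

We use Aldous's theorem \cite{Ald93}; see also \cite{BM14}. Let a Galton--Watson tree have offspring mean one and variance $\sigma^2\in(0,\infty)$. Condition it on having $n+1$ nodes, multiply its distances by $\sigma/(2\sqrt n)$, and give it the uniform probability measure. Along the possible values of $n$, it converges in law to the \emph{Brownian continuum random tree} $\CRT$, the tree coded by a normalised Brownian excursion. The topology is the pointed Gromov--Hausdorff--Prokhorov (GHP) topology. In particular, the height of $\tree_n$ divided by $\sqrt n$ is tight.

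\begin{proof}[Proof of Proposition~\ref{prop:compare}]
\emph{The constant.} Let $\ell_b$ be the value of $\ell$ on the steps $\omega_1,\dots,\omega_b$. By \eqref{eq:additive}, the sequence $\E\ell_b$ is superadditive. So $\E\ell_b/b$ converges to a limit $\kappa$ with $\E\ell_1\le\kappa\le\E W(\omega_1)<\infty$. If a step goes to a child other than the first, the two points that define $\ell_1$ are distinct. Hence $\kappa>0$.

\emph{From the root.} Put $b=\lfloor n^{1/8}\rfloor$, $M=Cb\log n$ and $\kappa_n=\E[\min(\ell_b,M)]/b$. Since $\ell_b\le W(\omega_1)+\dots+W(\omega_b)$, we have
\[
0\le\E\ell_b/b-\kappa_n\le\E\big(W(\omega_1)-C\log n\big)_+ ,
\]
so $\kappa_n\to\kappa$. For an internal node $y$ of height $h\le n^{0.55}$, with ancestral line $o=x_0,\dots,x_h=y$, put
\[
S_y=\sum_{0\le j<\lfloor h/b\rfloor}\min\big(\ell(x_{jb},x_{(j+1)b}),\,M\big).
\]
On the right side of \eqref{eq:spine}, this is a sum of $\lfloor h/b\rfloor$ independent variables with values in $[0,M]$ and mean $b\kappa_n$. By Hoeffding's inequality, it deviates from its mean by more than $n^{0.45}$ with probability at most
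\[
2\exp\big(-2n^{0.225}/(C\log n)^2\big).
\]
This still tends to zero after summing over $h$ and conditioning on the size.

So, with probability tending to one, no internal node of $\tree_n$ has such a deviation, the height is at most $n^{0.55}$, and $\Lambda^*\le C\log n$. On this event the truncation at $M$ has no effect. Repeated use of \eqref{eq:additive} then gives, uniformly over the internal nodes,
\begin{equation}\label{eq:root}
\ell(o,y)=S_y+O\big((h/b+b)\Lambda^*\big)=\kappa_nh+O(n^{0.45}).
\end{equation}

\emph{Between two vertices.} Let $p\in H_y$ and $q\in H_z$, and let $x$ be the last common ancestor of $y$ and $z$. If $y\ne x$, let $y_1$ be the child of $x$ with $y_1\preceq y$. Identify $v_y$ with $v_y'$, and $v_{y_1}$ with $v_{y_1}'$. Do the same for $z$. By Lemma~\ref{lem:short}, these identifications change $r(p,q)$ by at most $4\Lambda^*$.

Every path from $p$ to $q$ now passes through the merged vertices, so $r(p,q)$ splits into at most five terms. Two of them are $\ell(y_1,y)$ and $\ell(z_1,z)$, the first being absent if $y=x$ and the second if $z=x$. The others cross $H_y$, $H_x$ and $H_z$, and each is at most $\Lambda^*+2$ by Lemma~\ref{lem:local}. By \eqref{eq:additive}, $\ell(y_1,y)=\ell(o,y)-\ell(o,y_1)+O(\Lambda^*)$, and likewise for $z$. With \eqref{eq:root} we obtain
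\[
r_{\mathbf G_n}(p,q)=\kappa_n\dist_{\tree_n}(y,z)+O(n^{0.45}).
\]
As the height divided by $\sqrt n$ is tight, we may replace $\kappa_n$ by $\kappa$.
\end{proof}

\section{The parity of the rank}\label{sec:parity}

We now drop the assumption on the treewidth, and show that it holds automatically for real models of odd rank. The tool is to glue part of a graph to its mirror image. This is the Cauchy--Schwarz argument of reflection positivity \cite{FLS07}. Mirror images have been used for tensors in \cite{DGR16,FRV19}.

\begin{lemma}[A tetrahedron halves the rank]\label{lem:parity}
Suppose that a leading skeleton of a real model has a $K_4$ minor. Then $D$ is even, and the model has unbounded treewidth.
\end{lemma}

\begin{proof}
Let $G$ be the leading graph. As it is connected, its bubbles can be partitioned into four connected, pairwise adjacent sets $A_1,\dots,A_4$. For a non-empty proper $I\subset\{1,2,3,4\}$, the union $A_I$ of the corresponding sets is connected. Let $G^I$ consist of $A_I$ and a conjugate copy of it, with each leg joined to its own copy. Since the model is real, $G^I$ is a Feynman graph, so $\delta(G^I)\le D$.

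A face of $G$ contained in $A_I$ gives two faces of $G^I$. A face $f$ that meets both $A_I$ and its complement consists of $a_f\ge1$ arcs on each side, and gives $a_f$ faces of $G^I$. Summing over faces of the latter kind,
\[
2D\ge\delta(G^I)+\delta(G^{I^c})=2\delta(G)+2\sum_f(a_f-1)\ge2D .
\]
Therefore $\delta(G^I)=D$ and all $a_f=1$, for every $I$.

Taking $\#I=1$, we see that a face enters each $A_i$ at most once. No face visits all four sets: if it did so in the cyclic order $i,j,k,l$, it would have $a_f=2$ for $I=\{i,k\}$. Now consider
\begin{equation}\label{eq:incl}
\sum_{\emptyset\ne I\subset\{1,2,3\}}(-1)^{\#I+1}\,\delta(G^I)=3D-3D+D=D .
\end{equation}
On the left, each $s_B$ cancels. A face that visits exactly the sets indexed by $J$ contributes $\mathbf 1[I\cap J\ne\emptyset]+\mathbf 1[J\subset I]$ to $\delta(G^I)$. The alternating sum of the first indicator is $\mathbf 1[J\supset\{1,2,3\}]$, and that of the second is $\mathbf 1[J=\{1,2,3\}]$. Since $\#J\le3$, equation \eqref{eq:incl} says that $D$ is twice the number of faces that visit $A_1$, $A_2$ and $A_3$. So $D$ is even.

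The same holds for every triple. Group the legs of $A_1$ into three ports, according to whether they lead to $A_2$, $A_3$ or $A_4$. Then exactly $D/2$ arcs join any two different ports, and all other arcs return to the port where they began.

Let $\Gamma$ be a connected bipartite $3$-coloured graph with $2p$ vertices and $F$ bicoloured cycles. Put a copy of $A_1$ at each white vertex and a conjugate copy at each black vertex. Along an edge of colour $i$, join each leg of the $i$-th port to the corresponding leg of the conjugate copy. The resulting Feynman graph has $\delta=p\,t+FD/2$, where $t$ does not depend on $\Gamma$. For $p=1$ it is $G^{\{1\}}$ and $F=3$, so $t=-D/2$. Thus $\delta=(F-p)D/2$.

Take for $\Gamma$ the dual of the barycentric subdivision of a planar map. Euler's formula gives $F-p=2$, so the Feynman graph is leading. Its skeleton has $\Gamma$, and hence the map, as a minor. In particular all grids occur.
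\end{proof}

\section{Universality of the continuum limit}\label{sec:main}

\begin{theorem}[Grids or branched polymers]\label{thm:main}
Consider a unitary or orthogonal model of rank $D\ge3$, real or not, with a non-trivial large-$N$ limit. Suppose that some square grid is a minor of no leading skeleton. Then:
\begin{itemize}
\item[(a)] The large-$N$ two-point function is algebraic over $\mathbb Q(g)$.
\end{itemize}
If moreover all $g_B>0$, there are an integer $d\ge1$ and positive constants $\rho,c,c_1,c_2$ such that $m_n=0$ unless $d$ divides $n$, and the following hold as $n\to\infty$ along multiples of $d$.
\begin{itemize}
\item[(b)] $m_n\sim c\,\rho^{-n}n^{-3/2}$. That is, the susceptibility exponent is $\gamma=1/2$.
\item[(c)] Give the vertices of $\mathbf G_n$ the uniform probability measure and the graph distance multiplied by $c_1n^{-1/2}$. Then $\mathbf G_n$ converges in law to $\CRT$ in the pointed GHP topology. The same holds for the effective resistance multiplied by $c_2n^{-1/2}$.
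\item[(d)] Let $X^n$ be the walk on $\mathbf G_n$ that starts at the root and crosses each edge at rate one. The rescaled resistance spaces and $\CRT$ can be coupled and embedded isometrically in a common space so that $(X^n_{n^{3/2}t})_{t\ge0}$ converges in law to Brownian motion on $\CRT$, run at a constant speed.
\end{itemize}
\end{theorem}

\begin{proof}
By (T3) the model has bounded treewidth, so Sections~\ref{sec:alg} and~\ref{sec:metric} apply. Part (a) is in Proposition~\ref{prop:system}. Part (b) is \eqref{eq:llt}, with $\rho=u_*/\varphi(u_*)$.

For (c), send each vertex of $H_x$ to the child of $x$ that belongs to its propagator in $H_x$. This map is exactly two-to-one onto the non-root nodes of $\tree_n$, so it carries the uniform measure to the uniform measure on these nodes. It sends the root vertex to a child of the root node. By Proposition~\ref{prop:compare}, its distortion with respect to $r$ and $\kappa\dist_{\tree_n}$ is $o(\sqrt n)$ in probability. After division by $\sqrt n$, the pointed GHP distance between the two spaces therefore tends to zero in probability. Aldous's theorem gives (c), with the constant $\sigma/(2\kappa)$ for each metric.

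For (d) we use the compact case of Croydon's theorem \cite[Thm.~1.2]{Cro18}. It says that if compact spaces with resistance metrics and measures of full support converge in the pointed GHP sense to another such space, then the associated Markov processes, started at the roots, converge in law in Skorokhod space under suitable isometric embeddings. By Skorokhod's representation theorem, we may assume that the convergence of the resistance spaces in (c) is almost sure. Their edges have conductance $\sqrt n/c_2$ and their vertices have mass $1/(2n)$. The associated process thus crosses each edge at rate $2n^{3/2}/c_2$. The process associated with $\CRT$ is its Brownian motion.
\end{proof}

\begin{theorem}[Universality in odd rank]\label{thm:odd}
Every real model of odd rank $D\ge3$ with a non-trivial large-$N$ limit satisfies \textup{(a)}, and satisfies \textup{(b)--(d)} for all positive couplings. In even rank, a real model with a non-trivial large-$N$ limit satisfies the hypothesis of Theorem~\ref{thm:main} if and only if no leading skeleton has a $K_4$ minor.
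\end{theorem}

\begin{proof}
If no leading skeleton has a $K_4$ minor, then Theorem~\ref{thm:main} applies by (T2) and (T3). Otherwise, by Lemma~\ref{lem:parity}, $D$ is even and all grids occur.
\end{proof}

\subsection{Applications}
The first application needs no choice of scaling. Following \cite{PS26a}, let $\mathcal M_n(B)$ be the set of connected Wick contractions of $n$ labelled copies of $B$ with the largest possible number of faces. Call this number $F_n$.

\begin{corollary}[Maximal gluings of one bubble]\label{cor:one}
Let $D\ge3$ be odd, and let $B\cong\overline B$ have at least four vertices. Suppose that the sequence $(F_n-D)/n$ attains its supremum. Then, along the multiples of some integer,
\[
\#\mathcal M_n(B)\sim c\,n!\,\mu^{n}\,n^{-5/2}
\]
for some $c,\mu>0$, and a uniform element of $\mathcal M_n(B)$, with distances divided by $\sqrt n$, converges in law to a positive multiple of $\CRT$.
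\end{corollary}

\begin{proof}
Take $\mathcal B=\{B\}$ and $g_B=1$, and let $s_B$ be the supremum. This is a real model with a non-trivial large-$N$ limit. Whenever leading graphs with $n$ bubbles exist, they are exactly the maximal ones. Each such $G$ comes from $n!\,(\#\Aut B)^n/\#\Aut G$ contractions. It has $|G|/\#\Aut G$ rooted versions in the unitary ensemble, and twice as many in the orthogonal one. Now apply Theorem~\ref{thm:odd}.
\end{proof}

No condition is placed on the topology of $B$. For $D=3$ it may represent a surface of any genus.

\begin{example}[Melons]
For melonic bubbles with their usual scaling, the irreducible leading graphs are the single bubbles with their unique maximal contraction \cite{BGR12,PS26a}. If $B$ has $2p_B$ vertices, this gives $\varphi(u)=1+\sum_B(g_B/\#\Aut B)\,p_B\,u^{p_B}$ in the unitary ensemble. Lagrange inversion in \eqref{eq:dyson} then shows that the number of maximal connected contractions of $B_1,\dots,B_n$ is
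\[
p_1\cdots p_n\,\frac{(p-1)!}{(p-n+1)!},\qquad p=p_1+\dots+p_n .
\]
These are the melonic polynomials of \cite{PS26a}; see \cite{Smi26} for a derivation by radial reduction.

For any other model, \eqref{eq:dyson} is the two-point equation of the universal melonic measure of \cite{PS26a}, with the possibly infinitely many couplings $t_k=-\varphi_k$, $k\ge2$. At bounded treewidth and positive weights, Proposition~\ref{prop:subcritical} says that this effective potential converges beyond its critical point.
\end{example}

\begin{remark}[Unequal sizes]
Let the $c$-th index have size $N^{a_c}$, with $a_c>0$. Count a face of colour $c$ with weight $a_c$, and replace $D$ by $\sum_ca_c$ in Definition~\ref{def:limit}. Sections~\ref{sec:irr}--\ref{sec:metric} are unchanged. Equation \eqref{eq:incl} becomes $\sum_ca_c=2\sum_cn_ca_c$ with integers $n_c\ge0$. If the $a_c$ are linearly independent over $\mathbb Q$, this has no solution. For such sizes, every real model with a non-trivial large-$N$ limit satisfies the conclusions of Theorem~\ref{thm:main}, in every rank.
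\end{remark}

\section{Conclusions}

\subsection{Summary of the results}
For real models of odd rank, with a non-trivial large-$N$ limit and positive weights, the continuum limit is universal in two ways.
\begin{itemize}
\item It does not depend on the rank.
\item It does not depend on the interactions, their degrees or their topology.
\end{itemize}
The limit is $\CRT$, which has Hausdorff dimension $2$ and spectral dimension $4/3$ \cite{Cro08}. In any rank, and without reality, a model with a non-trivial large-$N$ limit and positive weights can have a different continuum limit only if its leading graphs contain all grids as minors.

\subsection{Physics outlook}
The hypotheses indicate where other geometries must be sought.
\begin{itemize}
\item In even rank, grids are necessary for leaving the branched polymer class, but they are not sufficient. The models of \cite{BDR15,LT17} contain all grids and still have a branched polymer phase.
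\item Couplings of both signs allow multicritical points \cite{BGR12}. For the models of Theorem~\ref{thm:main}, part (a) still applies to them.
\item We make no claim about free energies of order smaller than $N^D$, about subleading orders, or about the treewidth of non-real models.
\end{itemize}

\subsection{Combinatorics outlook}
The proof has two independent branches, which meet in Theorem~\ref{thm:odd}:
\[
\text{Prop.~\ref{prop:system}}\to\text{Prop.~\ref{prop:subcritical}}\to\text{Prop.~\ref{prop:compare}}\to\text{Thm.~\ref{thm:main}}\to\text{Thm.~\ref{thm:odd}}\leftarrow\text{Lemma~\ref{lem:parity}}.
\]
It shows that the system \eqref{eq:system} exists, without listing its types. It would be useful to bound the degree of the two-point function in terms of the bubbles, and to know which algebraic series arise in rank three.

\end{document}
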